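# A converse to the distance reduction criterion for Markov bases

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A set of moves is *strongly distance reducing* if either of any two states in a fiber can be brought closer to the other by a single move. Such a set is a Markov basis. We ask whether, conversely, every Markov basis of a homogeneous configuration is strongly distance reducing for a suitable norm. The answer is no: there is a configuration for which no minimal Markov basis has this property, whatever the norm. The answer becomes yes if arbitrarily small constants may be added to the linear forms defining a polyhedral norm. The resulting metric is translation invariant, has convex balls, is arbitrarily close to the 1-norm and agrees with a norm outside a bounded set. A norm suffices for unimodular configurations and for minimal Markov bases of complete intersections.

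## 1 Introduction

A standard way of proving that a set of moves is a Markov basis in the sense of Diaconis and Sturmfels (1998) is to show that it can always decrease the distance between two states of a fiber. Examples are Aoki and Takemura (2003) and Hara, Takemura and Yoshida (2007). Takemura and Aoki (2004) formulated this criterion for an arbitrary metric and studied it for the 1-norm. They noted that every Markov basis reduces its own shortest path metric, and that it reduces the 1-norm in a bounded number of steps. However the shortest path metric presupposes the connectivity of the fibers, and it need not be a function of the difference of the two states.

Later work has mostly kept the norm fixed. Stanley and Windisch (2016) call a strongly distance reducing set *norm-reducing*. They proved that for every Markov basis the shortest path metric is bounded by a multiple of the norm, and they gave a Markov basis which is not norm-reducing for any $p$-norm. Clarke and Kosta (2024) characterized the 1-norm reducing minimal Markov bases of complete intersection monomial curves and introduced a complex for studying families of metrics. Clarke, Kosta and Milner (2026) treated the 1-norm for toric ideals of graphs and for bouquet decompositions.

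In this paper we fix the Markov basis and let the norm vary. Is every Markov basis strongly distance reducing for some norm? The Markov basis in the example of Stanley and Windisch is, as we show in Section 4. To our knowledge the general question has not been considered.

We show that the answer is negative, and that a small relaxation gives an exact converse to the criterion. Consider metrics of the form
$$d(x,y)=\max_{1\le j\le J}\{|f_j(x-y)|+c_j\},\qquad x\ne y, \tag{1}$$
where the $f_j$ are linear forms and $c_j\ge0$. If all $c_j$ vanish, this is a polyhedral norm. For a homogeneous configuration, a finite set of moves is a Markov basis if and only if it is strongly distance reducing for some metric (1), and the $c_j$ can be taken arbitrarily small (Theorem 1). They cannot always be taken to be zero (Theorem 2).

The paper is organized as follows. Section 2 fixes the notation. In Section 3.1 we construct orderings of fibers and of moves which are compatible with both convexity and adjacency. We use them in Section 3.2 to construct the metric. Section 3.3 treats norms. Section 4 contains examples and some open questions.

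## 2 Preliminaries on Markov bases and metrics

### 2.1 Notations

We follow the notation of Takemura and Aoki (2004). Let $\mathcal I$ be a finite set of cells, and let $A$ be a non-negative integer matrix with columns $a(i)$, $i\in\mathcal I$. We assume throughout that $A$ is *homogeneous*, that is, $(1,\dots,1)$ lies in its row space. Let $V$ be the real kernel of $A$, and assume $r=\dim V\ge1$. The fibers are the sets $\mathcal F_t=\{x\in\mathbb N^{\mathcal I}\mid Ax=t\}$.

We write $|\cdot|$ for the 1-norm and $x\wedge y$ for the cellwise minimum. A *move* is an integer vector $z=z^+-z^-$ in $V$, and its degree is $\deg z=|z^+|=|z^-|$. For $x,y$ in one fiber,
$$\deg(x-y)=|x|-|x\wedge y|. \tag{2}$$

We write $g\sqsubseteq z$ if $g^+\le z^+$ and $g^-\le z^-$. A non-zero move is *primitive* if it is minimal for $\sqsubseteq$ among non-zero moves. There are finitely many primitive moves, and $D$ denotes their largest degree. Every move $z$ is a sum of at most $\deg z$ primitive moves without cancellation of signs.

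Let $\mathcal B$ be a finite set of non-zero moves. We may assume $\mathcal B=-\mathcal B$. Two states of $\mathcal F_t$ are *adjacent* if their difference is in $\mathcal B$. This defines a graph $G_t$, and $\mathcal B$ is a *Markov basis* if every $G_t$ is connected. In that case, for $m\in\mathbb N^{\mathcal I}$ the set
$$\{w\in\mathcal F_t\mid w\ge m\}=m+\mathcal F_{t-Am} \tag{3}$$
is empty or induces a connected subgraph of $G_t$.

The *minimum fiber Markov basis* $\mathcal B_{\rm MF}$ consists of the non-zero moves $z$ such that $z^+$ and $z^-$ cannot be connected by moves of degree less than $\deg z$. It is a Markov basis and it contains every minimal Markov basis (Takemura and Aoki (2004), Section 2.2).

### 2.2 Distance reduction

Let $d$ be a metric on each fiber. The set $\mathcal B$ is *strongly $d$-reducing* if for every ordered pair $x\ne y$ in a fiber there is a state $x'$ adjacent to $x$ with $d(x',y)<d(x,y)$. Since fibers are finite, such a set is a Markov basis (Takemura and Aoki (2004), Proposition 1).

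We call (1) a *polyhedral metric* if the $f_j$ have no common zero in $V\setminus\{0\}$ and all $c_j\ge0$. The triangle inequality holds for it term by term. Norms are understood to be norms on $V$.

A *successor* of a non-zero move $z$ is a move $z'=x'-z^-$, where $x'$ is adjacent to $z^+$. By (2) we have $\deg z'\le\deg z$. Equality holds if and only if $x'$ and $z^-$ have disjoint supports, and then they are the positive and negative parts of $z'$.

If $x-y=z$, then $x\ge z^+$, so the move $z'-z$ can be applied to $x$. Suppose now that $d(x,y)=\Phi(x-y)$ for $x\neq y$. To show that $\mathcal B$ is strongly $d$-reducing, it therefore suffices to find for each non-zero move $z$ a successor $z'$ with $\Phi(z')<\Phi(z)$.

For a Markov basis, let $\ell(z)$ be the length of a shortest path from $z^+$ to $z^-$. Note that $\ell(-z)=\ell(z)$.

**Lemma 1** *Let $\mathcal B$ be a Markov basis. Every non-zero move $g$ has a successor $g'$ such that either $\deg g'<\deg g$, or $\deg g'=\deg g$ and $\ell(g')=\ell(g)-1$. If $g\sqsubseteq z$, then $z-g+g'$ is a successor of $z$.*

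**Proof.** Take the first step of a shortest path from $g^+$ to $g^-$. If $z^+\ge g^+$, the same step can be applied to $z^+$. Q.E.D.

**Remark 1** By Lemma 1, every Markov basis strongly reduces the translation invariant metric given by $|z|+1-1/(2\ell(z))$ for $z=x-y\ne0$. The difficulty in Theorem 1 is to obtain convexity.

## 3 Metrics reduced by a given Markov basis

We first order the states of one fiber (Proposition 1), and then all moves of bounded degree (Proposition 2). Moves of large degree are handled by a norm (Proposition 3), and the two constructions are combined in Theorem 1. We then show that a norm alone does not suffice in general (Theorem 2), although it does in two classes of examples (Propositions 4, 5).

### 3.1 Convex orderings

In this section and the next, $\mathcal B$ is a Markov basis unless otherwise stated.

**Proposition 1** *Let $\mathcal F$ be a fiber and $w_1\in\mathcal F$. The states of $\mathcal F$ can be listed as $w_1,w_2,\dots$ so that each $w_k$, $k>1$, is adjacent to an earlier state and lies outside the convex hull of the earlier states.*

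**Proof.** Consider ordered partitions $(Q_1,Q_2,\dots)$ of $\mathcal F$, and write $Q_{\le k}=Q_1\cup\dots\cup Q_k$. We require the following for every $k$.

(a) There is $m_k\in\mathbb N^{\mathcal I}$ with $Q_k\subset\{w\in\mathcal F\mid w\ge m_k\}\subset Q_{\le k}$.

(b) We have $w_1\in Q_1$, and if $k>1$, some state of $Q_k$ is adjacent to a state of an earlier block.

(c) If a state of $Q_k$ is a convex combination, with positive coefficients, of states of $Q_{\le k}$, then all these states belong to $Q_k$.

The partition with one block satisfies (a)–(c), and a partition into singletons satisfying (b) and (c) gives the required list. So it suffices to split any block $Q_k$ with at least two states while keeping (a)–(c).

Let $p=w_1$ if $k=1$. Otherwise let $p\in Q_k$ be adjacent to a state of an earlier block. Fix a linear form $\omega$ whose coefficients are positive and linearly independent over $\mathbb Q$. Split $Q_k$ according to the value of $w\wedge p$, and order the pieces by decreasing $\omega(w\wedge p)$. The first piece is $\{p\}$, since $w\ge p$ implies $w=p$ within a fiber. The conditions for the other blocks are unaffected. Let $Q$ be the piece on which $w\wedge p=m$. Then $m_k\le m\le p$.

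For (a), all states of $Q$ are $\ge m$. Conversely, if $w\in\mathcal F$ and $w\ge m$, then $w\in Q_{\le k}$. If moreover $w\in Q_k$, then $w\wedge p\ge m$, so $w$ lies in $Q$ or in an earlier piece.

For (b), the piece $\{p\}$ satisfies it by the choice of $p$. Let $Q\ne\{p\}$. By (3), a state of $Q$ is joined to $p$ by a path of states $\ge m$. By (a), this path enters an earlier block when it first leaves $Q$.

For (c), let $w\in Q$ be a convex combination, with positive coefficients, of states $v$ in $Q$ or in earlier blocks. By (c) for $Q_k$, all the $v$ lie in $Q_k$. Hence $\omega(v\wedge p)\ge\omega(m)=\omega(w\wedge p)$. The function $v\mapsto\omega(v\wedge p)$ is concave, so equality holds for every $v$. Thus every $v$ lies in $Q$. Q.E.D.

A metric has to serve all targets and all fibers at once, and it has to be symmetric. The next result provides for this.

**Proposition 2** *For any $R\geq1$, the non-zero moves of degree at most $R$ can be listed as $\pm z_1,\dots,\pm z_M$ with the following properties, where $Z_k=\{0,\pm z_1,\dots,\pm z_k\}$.*

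*(i) Each of $z_k$ and $-z_k$ has a successor in $Z_{k-1}$.*

*(ii) The move $z_k$ is not in the convex hull of $Z_{k-1}$.*

**Proof.** Fix a total order on the cells. We make the following choices for each fiber $\mathcal F_t$.

For a cell $i$ which occurs in some state of $\mathcal F_t$, let $S_i=\{w\in\mathcal F_t\mid w_i\ge1\}$. For distinct such cells $i,j$, let $\rho(i,j)$ be the distance between the sets $S_i$ and $S_j$ in $G_t$. Order the unordered pairs $\{i,j\}$ so that $\rho$ is non-decreasing.

For each ordered pair $(i,j)$, choose a state $s_{ij}\in S_i$ at distance $\rho(i,j)$ from $S_j$. By (3), $S_i$ is a translate of a fiber, so Proposition 1 lists $S_i$ starting from $s_{ij}$. Let $\pi_{ij}(w)$ be the position of $w$ in this list.

Let $z$ be a non-zero move and $t=Az^+$. Its *leading pair* is the first pair $\{i,j\}$ with $z_iz_j<0$. Let $i<j$, and choose the sign of $z$ so that $z_i>0$. Give both $z$ and $-z$ the key
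$$\bigl(\deg z,\ t,\ \{i,j\},\ \pi_{ij}(z^+),\ \pi_{ji}(z^-)\bigr).$$
The key determines $\pm z$. We order the keys lexicographically, also comparing the vectors $t$ lexicographically.

To prove (i), let $z$ have either sign, and name its leading pair so that $z_i>0>z_j$. We choose a state $x'$ adjacent to $z^+$ as follows.

- If $z^+\ne s_{ij}$, take $x'\in S_i$ with $\pi_{ij}(x')<\pi_{ij}(z^+)$.
- If $z^+=s_{ij}$, then $\rho(i,j)\ge1$ because $z^+\notin S_j$. Take $x'$ at distance $\rho(i,j)-1$ from $S_j$.

Put $z'=x'-z^-$. If $\deg z'<\deg z$, we are done. Otherwise $z'$ has positive part $x'$ and negative part $z^-$, so the first two entries of the key are unchanged.

In the first case $z'_i>0>z'_j$. Either the leading pair becomes earlier, or it is unchanged, one of the last two entries decreases and the other is unchanged. In the second case, any cell $l$ in the support of $x'$ satisfies $z'_l>0>z'_j$ and $\rho(l,j)<\rho(i,j)$. So the leading pair becomes earlier. This proves (i).

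To prove (ii), suppose that $z=\pm z_k$ equals $\sum_s\lambda_sv_s$, where $v_s\in Z_{k-1}$, $\lambda_s>0$ and $\sum_s\lambda_s=1$. Since $Z_{k-1}$ is symmetric, we may assume that $z$ has the sign used in its key. We have
$$|z|\le\sum_s\lambda_s|v_s|\le|z|.$$
So all $v_s$ have the same degree as $z$, and there is no cancellation of signs. Therefore
$$z^+=\sum_s\lambda_sv_s^+,\qquad z^-=\sum_s\lambda_sv_s^-. \tag{4}$$

We now go through the remaining entries of the key. The vectors $Av_s^+$ are lexicographically at most $t$ and have average $t$, so they all equal $t$. By (4), the supports of $v_s^\pm$ are contained in those of $z^\pm$. Hence the leading pair of $v_s$ is not earlier than that of $z$. It is therefore the same pair, with the same signs.

It follows that $\pi_{ij}(v_s^+)\le\pi_{ij}(z^+)$ for all $s$. Since $z^+$ is outside the convex hull of the earlier states in its list, (4) gives $v_s^+=z^+$ for all $s$. The same argument then gives $v_s^-=z^-$. Thus $v_s=z$, a contradiction. Q.E.D.

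A standard separation argument turns the ordering into a function.

**Lemma 2** *There are linear forms $h_k$ and constants $\gamma_k\ge0$ such that*
$$\varphi(z)=\max\{0,\ |h_1(z)|-\gamma_1,\ \dots,\ |h_M(z)|-\gamma_M\}$$
*satisfies $0=\varphi(0)<\varphi(z_1)<\dots<\varphi(z_M)$.*

**Proof.** By Proposition 2(ii) and the symmetry of $Z_{k-1}$, there is $h_k$ with
$$h_k(z_k)>\gamma_k:=\max_{v\in Z_{k-1}}|h_k(v)|.$$
The $k$-th term does not affect the values of $\varphi$ on $Z_{k-1}$. Choosing the $h_k$ in turn, we can multiply $h_k$ by a large constant so that $h_k(z_k)-\gamma_k$ exceeds all these values. Q.E.D.

### 3.2 Polyhedral metrics

For moves of large degree a norm is enough. The proof combines two familiar devices. One is the replacement of a primitive move by a path, as in Proposition 3.7 of Stanley and Windisch (2016). The other is the Carathéodory argument used to bound primitive moves in Chapter 4 of Sturmfels (1995).

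**Proposition 3** *Let $0<\delta\le1/D$. There is a polyhedral norm $N$ such that every move $z$ satisfies*
$$|z|\le N(z)\le|z|+\delta\deg z, \tag{5}$$
*and every move $z$ with $\deg z\ge rD$ has a successor $z'$ with $N(z')<N(z)$.*

**Proof.** Let $\mathcal G$ be the set of all non-zero moves of degree at most $D$, and let $\ell^*$ be the maximum of $\ell$ on $\mathcal G$. Put $c(g)=|g|+\delta\ell(g)/\ell^*$ for $g\in\mathcal G$, and $c(0)=0$. Define
$$N(z)=\min\Bigl\{\sum_{g\in\mathcal G}\lambda_gc(g)\ \Big|\ z=\sum_{g\in\mathcal G}\lambda_gg,\ \ \lambda_g\ge0\Bigr\}. \tag{6}$$
This is the norm whose unit ball is the convex hull of the points $g/c(g)$. The lower bound in (5) is the triangle inequality. The upper bound follows from a decomposition of $z$ into primitive moves.

If $g_1,g_2\in\mathcal G$ have opposite signs in some cell, then by (5)
$$N(g_1+g_2)\le|g_1|+|g_2|-2+2D\delta<c(g_1)+c(g_2).$$
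So an optimal solution of (6) cannot use both of them, and it has no cancellation of signs. Take a basic optimal solution. It has at most $r$ positive coefficients, and $\deg z=\sum_g\lambda_g\deg g$.

If $\deg z\ge rD$, then $\lambda_g\ge1$ for some $g$, and hence $g\sqsubseteq z$. The successor $g'$ of Lemma 1 lies in $\mathcal G\cup\{0\}$ and satisfies $c(g')<c(g)$. Then $z'=z-g+g'$ is a successor of $z$, and
$$N(z')\le N(z)-c(g)+c(g')<N(z).$$
Q.E.D.

We can now prove the converse to the distance reduction criterion.

**Theorem 1** *A finite set of moves $\mathcal B$ is a Markov basis if and only if it is strongly $d$-reducing for some polyhedral metric $d$. If $\mathcal B$ is a Markov basis and $\varepsilon>0$, then $d$ can be chosen with the following properties.*

*(i) The constants in (1) satisfy $0\le c_j\le\varepsilon$.*

*(ii) For all $x,y$ in a fiber, $|x-y|\le d(x,y)\le(1+\varepsilon)|x-y|$.*

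*(iii) There is a polyhedral norm $N$ such that $d(x,y)=N(x-y)$ whenever $\deg(x-y)>rD$.*

**Proof.** Sufficiency was recalled in Section 2.2. Let $\mathcal B$ be a Markov basis. We may assume $\varepsilon\le1$. Put
$$R=rD,\qquad\eta=\frac{\varepsilon}{2R+2},\qquad\delta=\frac{\eta}{R+1}.$$
Take $N$ from Proposition 3 and $\varphi$ from Lemma 2. After multiplying $\varphi$ by a small positive constant, we may assume that all $\gamma_k\le\eta$ and that
$$0\le\varphi(z)\le\frac{\eta|z|}{2R+2},\qquad z\in V.$$
Define
$$\Psi(z)=(1-\eta)|z|+\eta(2R+1)+\varphi(z),\qquad\Phi(z)=\max\{N(z),\Psi(z)\}.$$
The function $\Phi$ is even, and it is the maximum of finitely many affine functions with constant terms in $[0,\varepsilon]$. Also $\Phi\ge N$. Hence $d(x,y)=\Phi(x-y)$, $x\ne y$, is a polyhedral metric satisfying (i).

Let $z$ be a move with $\deg z\le R$. Then $|z|\le2R$, and (5) gives
$$\Psi(z)\ge|z|+\eta>|z|+\delta R\ge N(z).$$
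Therefore
$$\Phi(z)=\Psi(z)\le|z|+\varepsilon<2R+2. \tag{7}$$
If instead $\deg z>R$, then $|z|\ge2R+2$, and so $|z|-2R-1\ge|z|/(2R+2)$. This gives $\Psi(z)\le|z|$, and therefore
$$\Phi(z)=N(z)\ge2R+2. \tag{8}$$
Properties (ii) and (iii) follow from (5), (7) and (8).

It remains to find a successor which decreases $\Phi$. If $0<\deg z\le R$, Proposition 2 and Lemma 2 give a successor $z'$ with $\varphi(z')<\varphi(z)$. Since $|z'|\le|z|$, (7) gives $\Phi(z')<\Phi(z)$.

If $\deg z>R$, take $z'$ from Proposition 3. When $\deg z'>R$, we have $\Phi(z')=N(z')<N(z)=\Phi(z)$. When $\deg z'\le R$, (7) and (8) give $\Phi(z')<2R+2\le\Phi(z)$. Q.E.D.

**Remark 2** With a Gröbner basis, every state of a fiber descends to one standard state along a linear function (Sturmfels (1995), Chapter 5). Theorem 1 is a counterpart for arbitrary Markov bases. Every state descends to any prescribed state $y$ of its fiber along the convex function $\Phi(\cdot-y)$, and one piecewise linear $\Phi$ serves for all $y$ and all fibers.

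### 3.3 Norms

We now show that the constants $c_j$ cannot be removed. A norm is positively homogeneous, so it relates fibers whose sufficient statistics are proportional. We construct two such fibers which impose contradictory inequalities.

**Theorem 2** *There is a homogeneous configuration with $29$ cells and $r=7$ for which no subset of $\mathcal B_{\rm MF}$ is strongly distance reducing for any norm. In particular this applies to $\mathcal B_{\rm MF}$ and to every minimal Markov basis.*

**Proof.** The cells have types $1,\dots,8$ and $1^*,\dots,6^*$. There are equally many cells of types $k$ and $k^*$. All vectors below are constant on the cells of each type. Define nine frequency vectors by the following table.

| type | number of cells | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $q_0$ | $q_1$ | $q_2$ | $q_3$ | $q_4$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 0 | 0 | 0 | 1 | 1 | 3 | 5 | 0 |
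| 2 | 1 | 1 | 5 | 0 | 0 | 3 | 8 | 4 | 0 | 0 |
| 3 | 1 | 1 | 1 | 4 | 0 | 3 | 0 | 0 | 0 | 0 |
| 4 | 2 | 2 | 3 | 3 | 0 | 4 | 4 | 3 | 2 | 0 |
| 5 | 2 | 1 | 1 | 2 | 2 | 2 | 1 | 1 | 1 | 0 |
| 6 | 2 | 2 | 0 | 0 | 0 | 1 | 1 | 3 | 5 | 4 |
| 7 | 6 | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 0 | 0 |
| 8 | 5 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

The vectors $p_3$ and $q_4$ have the same entry on type $k^*$ as on type $k$. The other seven vectors vanish on the starred types. For a vector $w$, let $w^*$ be obtained by exchanging the entries of types $k$ and $k^*$ for $k=1,\dots,6$.

Each $p_i$ has sample size $14$, and each $q_i$ has sample size $21$. From the table,
$$\begin{aligned}
2q_0&=p_0+p_1+p_2, & 2q_1&=p_0+3p_1-p_2,\\
2q_2&=3p_0+p_1-p_2,\qquad & 2q_3&=5p_0-p_1-p_2.
\end{aligned}\tag{9}$$

Let $W$ be the real span of $p_0,p_1,p_2,p_0^*,p_1^*,p_2^*,p_3,q_4$. These eight vectors are linearly independent, as the entries of types $1,2,3,1^*,2^*,3^*,7,8$ show. Let $V$ be the subspace of $W$ on which the entries sum to zero. It is rational and has dimension $7$.

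Take an integer matrix $A$ with real kernel $V$ which has $(1,\dots,1)$ as a row. Adding multiples of this row to the others makes $A$ non-negative. The fibers of $p_0$ and $q_0$ consist of the non-negative integer vectors in $W$ of sample sizes $14$ and $21$, respectively.

*Step 1: the two fibers.* We show that they are
$$\{p_0,p_1,p_2,p_3,p_2^*,p_1^*,p_0^*\}\quad\text{and}\quad\{q_0,q_1,q_2,q_3,q_4,q_3^*,q_2^*,q_1^*,q_0^*\}. \tag{10}$$
Write a non-negative integer vector in $W$ as $X+Y^*+\mu p_3+\nu q_4$, where $X$ and $Y$ are real combinations of $p_0,p_1,p_2$. Types 7 and 8 show that $\mu,\nu\in\mathbb N$. Hence $X$ and $Y$ are integer vectors.

Let $X=\alpha p_0+\beta p_1+\gamma p_2$. Its entries of types $1,\dots,5$ are
$$2\alpha,\qquad\alpha+5\beta,\qquad\alpha+\beta+4\gamma,\qquad2\alpha+3\beta+3\gamma,\qquad\alpha+\beta+2\gamma.$$
Their integrality shows in turn that $2\alpha$, $2\gamma$, $\alpha+\beta$, $2\beta$ and $\beta+\gamma$ are integers. So $h(X)=2(\alpha+\beta+\gamma)$ is an integer. The numbers $\alpha,\beta,\gamma$ are all integers if $h=h(X)$ is even, and all halves of odd integers if $h$ is odd.

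The first three entries are non-negative, because $p_3$ and $q_4$ vanish on these types. This means
$$\gamma\ge-\frac h6,\qquad0\le\alpha\le\frac54\Bigl(\frac h2-\gamma\Bigr).$$
Hence $h\ge0$, and the solutions with $h\le3$ are as follows.

- If $h=0$, then $X=0$.
- If $h=1$, then $\gamma=1/2$ and $\alpha=0$, which is impossible.
- If $h=2$, then $(\alpha,\gamma)$ is $(1,0)$, $(0,0)$ or $(0,1)$, so $X$ is $p_0$, $p_1$ or $p_2$.
- If $h=3$, then $(\alpha,\gamma)$ is $(\frac12,\frac12)$, $(\frac12,-\frac12)$, $(\frac32,-\frac12)$ or $(\frac52,-\frac12)$, so $X$ is $q_0$, $q_1$, $q_2$ or $q_3$ by (9).

The same holds for $Y$. The sample size of our vector is $7\bigl(h(X)+h(Y)+2\mu+3\nu\bigr)$, and none of the four terms in the bracket can equal $1$. So at sample size $14$ or $21$ exactly one of them is non-zero. This proves (10).

*Step 2: the graphs.* Let $w_0,\dots,w_n$ be either list in (10), in the order displayed. The table shows two things.

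First, the entries in each cell are unimodal along the list. That is, $w_l\ge w_s\wedge w_u$ for $s\le l\le u$.

Second, for each consecutive pair there is a cell in which both of its states exceed all other states of the list. For $p_0p_1$, $p_1p_2$, $p_2p_3$, take types $2,4,5$. For $q_0q_1$, $q_1q_2$, $q_2q_3$, $q_3q_4$, take types $4,2,1,6$. The remaining pairs follow by symmetry.

Let $u\ge s+2$, $z=w_s-w_u$ and $m=w_s\wedge w_u$. By the first property, $w_s-m,\dots,w_u-m$ is a sequence of frequency vectors from $z^+$ to $z^-$ in one fiber. For $s\le l<u$ we have $w_l\wedge w_{l+1}\ge m$. By the second property this inequality is strict in some cell, since one of $w_s,w_u$ is different from both $w_l$ and $w_{l+1}$.

By (2), every step of the sequence has degree less than $\deg z$. Thus $\pm z\notin\mathcal B_{\rm MF}$. So for any subset of $\mathcal B_{\rm MF}$, only consecutive states in (10) can be adjacent.

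*Step 3: the contradiction.* Suppose that such a subset is strongly distance reducing for a norm $\|\cdot\|$. We claim that
$$\|w_{s+1}-w_u\|<\|w_s-w_u\|,\qquad s<u.$$
For $s=0$ this holds because $w_1$ is the only possible neighbor of $w_0$. For $s>0$, the other possible neighbor $w_{s-1}$ is farther from $w_u$ than $w_s$ is, by induction. So the closer neighbor must be $w_{s+1}$. The same argument applies from the other end of the list. Hence $\|w_s-w_u\|$ strictly decreases whenever the interval $[s,u]$ shrinks.

Put $P_i=p_i-p_i^*$ and $Q_i=q_i-q_i^*$. We have shown that
$$\|P_0\|>\|P_1\|>\|P_2\|,\qquad\|Q_0\|>\|Q_3\|.$$
By (9), $2Q_0=P_0+P_1+P_2$ and $3P_0=Q_0+Q_3$. The triangle inequality now gives
$$2\|Q_0\|<3\|P_0\|<2\|Q_0\|,$$
a contradiction. Q.E.D.

We next give two cases in which a norm does suffice. Call $A$ *unimodular* if all its primitive moves have entries in $\{0,\pm1\}$. The norm in the following proof is modeled on the usual construction of pulling triangulations.

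**Proposition 4** *If $A$ is unimodular, then every Markov basis is strongly distance reducing for some polyhedral norm.*

**Proof.** For a primitive move $g$, define the polyhedral norm
$$N_g(z)=\min_{\lambda\in\mathbb R}\{|z-\lambda g|+(|g|-1)|\lambda|\}.$$
For a move $z$, let $\tau_g(z)$ be the largest integer $k\ge0$ such that $kg\sqsubseteq z$ or $-kg\sqsubseteq z$. As $|\lambda|$ increases from $0$, the expression in braces has slope $-1$ while $\lambda g\sqsubseteq z$, and slope at least $1$ afterwards. Hence
$$N_g(z)=|z|-\tau_g(z).$$

List the primitive moves as $\pm g_1,\dots,\pm g_L$, ordered first by degree and then by $\ell$. Put
$$\|z\|=|z|+\sum_{k=1}^L\theta^kN_{g_k}(z),\qquad\theta>0.$$
The entries of the vector $(|z|,N_{g_1}(z),\dots,N_{g_L}(z))$ are integers. Passing to a successor changes each of them by at most $\max_{b\in\mathcal B}|b|$. So for small $\theta$ it suffices to find a successor which decreases this vector lexicographically.

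Let $z\ne0$, and let $k$ be least with $\tau_{g_k}(z)\ge1$. Choose $g=\pm g_k$ with $g\sqsubseteq z$. Take $g'$ from Lemma 1 and put $z'=z-g+g'$. Then
$$|z'|\le|z-g|+|g'|\le|z|.$$
If $|z'|<|z|$, we are done. Otherwise $g'\sqsubseteq z'$, $\deg g'=\deg g$ and $\ell(g')<\ell(g)$. A primitive move below $g'$ is either $g'$ itself or has lower degree. In both cases it is $\pm g_j$ with $j<k$. Thus $\tau_{g_j}(z')\ge1$, whereas $\tau_{g_l}(z)=0$ for all $l<k$. The vector therefore decreases. Q.E.D.

The toric ideal $I_A$ is a complete intersection when its minimal Markov bases have $r$ elements up to sign. The next proof adapts the argument with mixed square submatrices of Fischer and Shapiro (1996).

**Proposition 5** *A Markov basis $\{\pm b_1,\dots,\pm b_r\}$ with $r=\dim V$ is strongly distance reducing for the norm $\|\sum_k\lambda_kb_k\|=\sum_k|\lambda_k|$.*

**Proof.** The $b_k$ form a basis of the lattice of moves. Write a non-zero move as $z=\sum_{k\in K}\lambda_kb_k$, changing signs so that the $\lambda_k$ are positive integers. It suffices to find $k\in K$ with $b_k^+\le z^+$, for then $z-b_k$ is a successor of smaller norm.

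Suppose there is none. For each $k\in K$ there is a cell $i$ with $(b_k)_i>z_i^+$. This forces $(b_l)_i<0$ for some $l\in K$.

Draw an arc $k\to l$ whenever some cell is positive in $b_k$ and negative in $b_l$, and label it with such a cell. There are no loops, and every element of $K$ has an outgoing arc. Take a shortest directed cycle, say of length $s$. Its labels are distinct, since two arcs with the same label would give a shorter cycle.

For each of the $s$ moves on the cycle, both monomials of the corresponding binomial contain the indeterminate of one of these labels. The binomials of a Markov basis generate $I_A$ (Diaconis and Sturmfels (1998)). So $I_A$ is contained in the proper ideal generated by these $s$ indeterminates and the other $r-s$ binomials.

By Krull's theorem, a minimal prime of this ideal has height at most $r$. Since $I_A$ is prime of height $r$, it equals that minimal prime. But $I_A$ contains no indeterminate, a contradiction. Q.E.D.

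## 4 Examples and some discussion

### 4.1 Examples

**One-way contingency tables.** Let $A=(1,\dots,1)$ with $I\ge3$ cells, and let $\mathcal B=\{\pm(e_i-e_I)\mid i<I\}$. Takemura and Aoki (2004, Section 4.1) observed that $\mathcal B$ is not 1-norm reducing. Stanley and Windisch (2016, Example 3.5) showed that it is not strongly distance reducing for any $p$-norm. By Proposition 5 it is strongly distance reducing for the norm $\sum_{i<I}|z_i|$.

**Three-way contingency tables with fixed one-dimensional marginals.** Here $\mathcal B_{\rm MF}$ is the set of moves of degree two. For $3\times3\times3$ tables, let $x$ have one observation in each of the cells $111,222,333$, and let $y$ have one in each of $123,231,312$. No move of degree two applied to either table creates a cell of the other. Hence no such move decreases $|x-y|$.

Nevertheless, for tables of any size, $\mathcal B_{\rm MF}$ is strongly distance reducing for the norm $|z|+|\bar z|$, where $\bar z_{ij}=\sum_kz_{ijk}$. To see this, suppose first that $\bar z\ne0$. Since $\bar z$ has zero marginals, there are entries $\bar z_{ij'}<0$, $\bar z_{ij}>0$ and $\bar z_{i'j'}>0$. Choose $k,k'$ with $z_{ijk}>0$ and $z_{i'j'k'}>0$, and exchange $j$ and $j'$ in these two observations of $z^+$. This decreases $|\bar z|$ and does not increase $|z|$.

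If $\bar z=0$, regard $z$ as a two-way table with rows $(i,j)$ and columns $k$. It has zero marginals, so the same exchange decreases $|z|$ and keeps $\bar z=0$.

### 4.2 Some discussion

Theorem 1 shows that the distance reduction criterion recognizes every Markov basis once the polyhedral metric may be chosen. Theorem 2 shows that norms are not enough for this. By Proposition 3, a well chosen norm fails on only finitely many differences $x-y$. Our construction of the metric uses the connectivity of the fibers, so it is an existence result and does not give a method for computing Markov bases.

Takemura and Aoki (2004) also consider a weaker property, in which only one of the two states is required to have a move toward the other. Theorem 1 gives the converse for this property as well. However the proof of Theorem 2 uses moves from both sides. We have not determined whether every Markov basis has the weaker property for some norm.

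The configuration in Theorem 2 is not normal. The vector $Aq_0-Ap_0=\frac12Ap_0$ lies in the lattice and in the cone generated by the columns of $A$, but its fiber is empty by Step 1 of the proof. It is therefore natural to ask whether Proposition 4 extends to all normal configurations. We also do not know the smallest $r$ for which a Markov basis can fail to be strongly distance reducing for every norm.
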